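# On Sharp Dominance Thresholds in Random Reservoir Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares training of a linear reservoir places some of its eigenvalues on the imaginary axis. Kaplan, Padoan and Bizyaeva proved that the others remain stable if the untrained reservoir is contractive on the directions that the data do not excite. The standard Gaussian reservoir is stable for all gains $g<1$, but for $g>1/\sqrt2$ it violates this condition whenever the dominant subspace is low-dimensional. We determine the gains at which dominance is guaranteed for every training signal. With one input channel and any $g<1$, with probability exponentially close to one, the trained reservoir is dominant with the optimal rate $1-g-o(1)$, simultaneously for all signals and any number of dominant modes. With two or more channels, the threshold is exactly $1/\sqrt2$. For a fixed signal and any number of channels, we also prove a dominance theorem that requires contractivity, with an explicit margin, only of the mean connectivity. It contains the earlier theorem as the case $g=0$.

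## I. Introduction

A trained recurrent network is a useful predictor only if the modes that carry the learned signal outlast all the others. In Reservoir Computing (RC) [1], [2], the recurrent weights are drawn at random and a linear readout is fitted by least squares. Feeding the readout back can destabilize a stable reservoir, and the regression makes no explicit attempt to prevent this. We ask when it is prevented anyway.

Our starting point is a theorem of Kaplan, Padoan and Bizyaeva [3, Thm. III.2]. In the infinite-data limit, training gives a linear reservoir $q$ imaginary eigenvalues, where $q$ is the dimension of the subspace excited by the data. The other $n-q$ eigenvalues are stable *provided* that the symmetric part of the untrained state matrix is negative definite on the orthogonal complement of that subspace. This hypothesis is restrictive for independent Gaussian weights of variance $g^2/n$. Such a matrix has spectral radius close to $g$, while the spectrum of its symmetric part extends to $\sqrt2g$.

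We first replace the hypothesis by a condition on the mean of the weights (Theorem III.5). Our main result, Theorem IV.3, then removes it altogether for single-input Gaussian reservoirs: one draw of the weights, at any gain $g<1$, works for every signal and every $q$. Finally, we show that for a generic multi-input reservoir, a uniform dominance rate over all signals is equivalent to contractivity (Theorem V.1). The best rate valid for all signals therefore tends to $1-g$ for one channel and to $1-\sqrt2g$ for several.

Section II recalls the model and the notion of dominance. Section III treats Gaussian reservoirs with arbitrary mean. Sections IV and V treat single-input and multi-input reservoirs, and Section VI discusses what remains open.

## II. Background

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the least singular value. The image and pseudoinverse of $M$ are $\operatorname{Im}M$ and $M^\dagger$. Real and imaginary parts are $\Re$ and $\Im$. A real subspace is identified with its complexification when complex vectors are involved.

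A *standard Gaussian* matrix has independent real $N(0,1)$ entries, and $G$ denotes one of size $n\times n$. An event holds with *overwhelming probability* if its probability is at least $1-e^{-cn}$ for all $n\ge n_0$, with constants $c>0$ and $n_0$.

We use three classical facts [4], [5]:

- $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$.
- The eigenvalue distribution of $G/\sqrt n$ converges to the uniform law on the unit disk (the circular law).
- The eigenvalue distribution of $(G+G^\top)/(2\sqrt n)$ converges to the semicircle law on $[-\sqrt2,\sqrt2]$, and its largest eigenvalue converges to $\sqrt2$.

### B. Reservoir Computing

We work in the setting of [3, Sec. III]. The untrained reservoir is
$$\dot r=J_0r+W_{\rm in}u,\qquad J_0=-I+W,\tag{1}$$
where $r\in\mathbb R^n$, $u\in\mathbb R^d$, and $J_0$ is Hurwitz. A bounded measurable input $u$ is *admissible* if the limits
$$C_{rr}=\lim_{T\to\infty}\frac1T\int_0^Trr^\top dt,\qquad C_{ur}=\lim_{T\to\infty}\frac1T\int_0^Tur^\top dt\tag{2}$$
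exist. The minimum-norm least-squares readout and the trained state matrix are
$$W_{\rm out}=C_{ur}C_{rr}^\dagger,\qquad J_T=J_0+W_{\rm in}W_{\rm out}.\tag{3}$$

Let $\mathcal S=\operatorname{Im}C_{rr}$ and $q=\dim\mathcal S$, and let the columns of $V$ be an orthonormal basis of $\mathcal S^\perp$. By [3, Lem. III.1], $J_TC_{rr}+C_{rr}J_T^\top=0$. Hence $\mathcal S$ is invariant under $J_T$, and the restriction of $J_T$ to $\mathcal S$ is similar to a skew-symmetric matrix. This accounts for $q$ imaginary eigenvalues. Since $W_{\rm out}V=0$, the other $n-q$ eigenvalues are those of
$$J_\perp=V^\top J_0V.\tag{4}$$
Following [6], we call them *transverse*.

### C. $p$-Dominance

The system $\dot x=Jx$ is *strictly $p$-dominant with rate $\lambda$* if $J^\top P+PJ+2\lambda P\prec0$ for some symmetric $P$ with $p$ negative and $n-p$ positive eigenvalues. Equivalently, $J$ has $p$ eigenvalues with real part above $-\lambda$ and $n-p$ with real part below $-\lambda$ [7, Prop. 1].

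The trained reservoir is thus strictly $q$-dominant with rate $\lambda>0$ exactly when all transverse eigenvalues have real part below $-\lambda$. In [3] this is deduced from the contractivity condition
$$x^\top J_0x<-\lambda\|x\|^2\qquad\text{for all real }x\in\mathcal S^\perp\setminus\{0\}.\tag{5}$$
To describe a reservoir before its task is known, we define its *guaranteed rate*
$$\lambda_*=\inf\{-\Re\mu:\ \mu\text{ is a transverse eigenvalue for some admissible }u\}.\tag{6}$$
If $0<\lambda<\lambda_*$, every admissible input produces a strictly $q$-dominant reservoir with rate $\lambda$. If $\lambda_*<0$, some input produces an exponentially unstable one.

## III. Dominant Modes in Trained Random Reservoirs

In this section $J_0=A+gG/\sqrt n$, where $A$ is any deterministic matrix. The difficulty is that $V$ in (4) depends on $G$. We first describe $\mathcal S$, and then compute the law of the weights that act on $\mathcal S^\perp$.

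### A. The Excited Subspace

**Lemma III.1 (Frequency representation).** *For every $W_{\rm in}$ and bounded $u$ there are complex subspaces $\mathcal E_\omega\subseteq\operatorname{Im}W_{\rm in}$, $\omega\in\mathbb R$, with $\mathcal E_{-\omega}=\overline{\mathcal E_\omega}$, such that*
$$\mathcal S=\sum_\omega(\mathrm i\omega I-J_0)^{-1}\mathcal E_\omega\tag{7}$$
*for every Hurwitz $J_0$ for which $u$ is admissible. For Lebesgue-almost every $J_0$, the right-hand side has dimension $\min\{n,\sum_\omega\dim\mathcal E_\omega\}$.*

*Proof.* Let $v_T$ equal $W_{\rm in}u$ on $[0,T]$ and zero elsewhere, and let $\hat v_T$ be its Fourier transform. The positive semidefinite matrix measures $(2\pi T)^{-1}\hat v_T\hat v_T^*\,d\omega$ have bounded mass. Along some sequence $T\to\infty$, they converge vaguely to a measure $M$, which does not depend on $J_0$.

The zero-state response to $v_T$ differs from the restriction of $r$ to $[0,T]$ by a function whose $L^2$ norm is bounded in $T$. The resolvent $R(\omega)=(\mathrm i\omega I-J_0)^{-1}$ is continuous and vanishes at infinity. Plancherel's theorem therefore gives $C_{rr}=\int R\,dM\,R^*$.

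Let $\nu=\operatorname{tr}M$, and let $f_j(\omega)$ be the columns of $(dM/d\nu)^{1/2}$. Let $\mathcal D$ be the union over $j$ of the supports of the images of $\nu$ under $\omega\mapsto(\omega,f_j(\omega))$. By continuity, $y^*C_{rr}y=0$ if and only if $y^*R(\omega)f=0$ for all $(\omega,f)\in\mathcal D$. This proves (7) with $\mathcal E_\omega=\operatorname{span}\{f:(\omega,f)\in\mathcal D\}$. The conjugate symmetry holds because $u$ is real.

For the last claim, choose $k=\min\{n,\sum\dim\mathcal E_\omega\}$ vectors $f_l\in\mathcal E_{\omega_l}$, linearly independent within each frequency. For a generic basis $y_1,\dots,y_n$, the $k\times k$ matrix with entries $y_j^\top f_l\,\mathbf 1_{\{\omega_j=\omega_l\}}$ is invertible. Let $J$ be the complex matrix with left eigenvectors $y_j^\top$ and eigenvalues $\mathrm i\omega_j-t$ for $j\le k$, and $-1$ for $j>k$. As $t\to0$, the matrix with entries $t\,y_j^\top(\mathrm i\omega_lI-J)^{-1}f_l$ tends to this invertible matrix. So some $k\times k$ minor of the vectors $(\mathrm i\omega_lI-J)^{-1}f_l$ is a nonzero rational function of $J$. It is then nonzero for almost every real $J$. ∎

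If the sum (7) is finite, the real and imaginary parts of its spanning vectors form the solution $X$ of a real Sylvester equation
$$XZ-JX=F,\tag{8}$$
with $J=J_0$ and with $Z,F$ determined by $W_{\rm in}u$. This is the steady-state equation used in [6].

**Lemma III.2 (Conditional law).** *Let $J=A+\sigma G$ with $\sigma>0$. Let $Z\in\mathbb R^{k\times k}$ have eigenvalues $z_1,\dots,z_k$, where $1\le k<n$, and suppose that the solution $X$ of (8) has rank $k$ almost surely. Let $V$ be an orthonormal basis of $(\operatorname{Im}X)^\perp$, chosen as a measurable function of $X$. Given $X$, the matrix $Y=GV$ has density proportional to*
$$\Phi(J)\,e^{-\|Y\|_F^2/2},\qquad\Phi(J)=\prod_{l=1}^k|\det(z_lI-J)|,\tag{9}$$
*where $J=(XZ-F)X^\dagger+(AV+\sigma Y)V^\top$.*

*Proof.* Fix $E\in\mathbb R^{n\times(n-k)}$ such that $[X\ E]$ is invertible for one $J$, and hence, by rationality, for almost every $J$. The map $J\mapsto(X,N)$, with $N=JE$, has the inverse $J=[XZ-F\ \ N]\,[X\ E]^{-1}$. Differentiation gives
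$$dJ\,[X\ E]=[\,dX\,Z-J\,dX\ \ \ dN\,].$$
The operator $dX\mapsto dX\,Z-J\,dX$ has determinant of modulus $\Phi(J)$. Thus $(X,N)$ has density proportional to $e^{-\|G\|_F^2/2}\,\Phi(J)\,|\det[X\ E]|^{-n}$. For fixed $X$, the map $N\mapsto Y$ is an affine bijection, and $\|G\|_F^2-\|Y\|_F^2$ is constant because $GX$ is fixed. ∎

### B. Transverse Spectrum

Each determinant in (9) is affine along rank-one directions. We use the Föllmer drift [8] to show that such a weight can only move a Gaussian matrix a short distance in operator norm.

**Lemma III.3 (Coupling).** *Let $Q$ be a nonzero real polynomial on $\mathbb R^{n\times m}$ of degree at most $k$ on every line $t\mapsto Y+tvw^\top$, where $k\ge1$. A matrix $Y$ with density proportional to $|Q(Y)|e^{-\|Y\|_F^2/2}$ can be coupled with a standard Gaussian matrix $Y'$ so that $\|Y-Y'\|\le6\sqrt k$ almost surely.*

*Proof.* Let $\xi\sim N(0,1)$, and let $P=P(\xi)$ be a polynomial of degree at most $k$. Hypercontractivity gives $\|P\|_4\le3^{k/2}\|P\|_2$ [9, Thm. 5.10]. Together with $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, this yields $\|P\|_2\le3^k\|P\|_1$. Since $\mathbb E\xi^{2k}=(2k-1)!!\le k^k$, Hölder's inequality gives
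$$\mathbb E|\xi P|\le\|\xi\|_{2k}\,\|P\|_1^{1-1/k}\|P\|_2^{1/k}\le3\sqrt k\,\mathbb E|P|.$$

Set $\psi_s(Y)=\mathbb E|Q(Y+\sqrt s\,\Gamma)|$, with $\Gamma$ standard Gaussian. For unit vectors $v,w$ and $\xi=v^\top\Gamma w$,
$$v^\top\nabla\psi_s(Y)\,w=s^{-1/2}\,\mathbb E\big[\xi\,|Q(Y+\sqrt s\,\Gamma)|\big].$$
Conditioning on $\Gamma-\xi vw^\top$, which is independent of $\xi$, we obtain $\|\nabla\log\psi_s\|\le3\sqrt{k/s}$ everywhere.

Let $B_t$ be a matrix Brownian motion, and reweight its law by $|Q(B_1)|/\psi_1(0)$. Under the new law, $B_1$ is distributed as $Y$. The density martingale is $\psi_{1-t}(B_t)/\psi_1(0)$, so by Girsanov's theorem
$$B'_t=B_t-\int_0^t\nabla\log\psi_{1-s}(B_s)\,ds$$
is a Brownian motion. Finally, $\|B_1-B_1'\|\le3\sqrt k\int_0^1(1-s)^{-1/2}ds=6\sqrt k$. ∎

The next estimate is a consequence of a theorem of Bandeira, Boedihardjo and van Handel [10].

**Lemma III.4 (Shifted Gaussian matrices).** *Let $\eta,\delta>0$ and $m\le n$. Let $M\in\mathbb C^{m\times m}$ satisfy $s_{\min}(M)\ge1+\delta$, and let $G'$ be standard Gaussian of size $m\times m$. With overwhelming probability, with constants depending only on $\eta$,*
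$$s_{\min}(M-G'/\sqrt n)\ge\frac{\delta^2}{1+\delta}-\eta.$$

*Proof.* We use [10, Thm. 2.1] in the following form. Let $\mathsf X=A_0+\sum_i\xi_iA_i$, with Hermitian $N\times N$ coefficients and independent $N(0,1)$ variables $\xi_i$. Let $\sigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathsf X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $\mathsf X$ lies within $C(\sqrt{v\sigma}(\log N)^{3/4}+vt)$ of the spectrum of $A_0\otimes1+\sum_iA_i\otimes s_i$. Here the $s_i$ are free standard semicircular elements and $C$ is universal.

Apply this to the Hermitian dilation of $M-G'/\sqrt n$, for which $\sigma\le1$ and $v\le\sqrt{2/n}$. If $t$ is a small multiple of $\eta\sqrt n$ and $n$ is large, the error is at most $\eta/2$.

It remains to bound the free model. Write $s_{ij}=\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are the creation operators on the full Fock space. They are isometries with orthogonal ranges. With matrix units $E_{ij}$, put
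$$a_+=n^{-1/2}\sum E_{ij}\otimes\ell_{ij},\qquad a_-=n^{-1/2}\sum E_{ij}\otimes\ell_{ij}^*.$$
Then $a_+^*a_+=a_-a_-^*=(m/n)I$ and $a_-M^{-1}a_+=(M^{-1})^\top/n$. Therefore
$$M-a_+-a_-=(I-a_-M^{-1})(M-a_+)-(M^{-1})^\top/n.$$
The product on the right has an inverse of norm at most $(1+\delta)/\delta^2$. So the dilation of the left side has no spectrum of modulus less than $\delta^2/(1+\delta)-1/n$, which proves the lemma. ∎

**Theorem III.5 (Dominance from contractivity of the mean).** *Let $J_0=A+gG/\sqrt n$ with $g\ge0$, and let $A$, $W_{\rm in}$ and the bounded input $u$ be deterministic. Let $0<\varepsilon<1$. The following holds with overwhelming probability, with constants depending only on $\varepsilon$. If $J_0$ is Hurwitz and $u$ is admissible, then every transverse eigenvalue $\mu$ satisfies*
$$\Re\mu\le a+g\big(1+\varepsilon+5(q/n)^{1/4}\big),\qquad a=\max_{x\in\mathcal S^\perp\cap\mathbb R^n,\ \|x\|=1}x^\top Ax.\tag{10}$$
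*In particular, the trained reservoir is strictly $q$-dominant with any rate $\lambda>0$ for which this bound is below $-\lambda$.*

*Proof.* For $g=0$, (10) follows from (4). Let $g>0$. By Lemma III.1, $q$ is almost surely a constant, and we may assume $q<n$. If $q\ge1$, then $\mathcal S=\operatorname{Im}X$, where $X$ solves (8) and has $q$ columns. We define $V$ and $a$ through $X$, whether or not $J_0$ is Hurwitz. If $q=0$, we take $V=I$.

Set $\delta=\varepsilon+5(q/n)^{1/4}$ and $N=(V^\top AV-aI)/g$, so that $N+N^\top\preceq0$. The number $z=(\mu-a)/g$ is an eigenvalue of
$$\widetilde N=N+V^\top GV/\sqrt n.$$
If $\|G\|\le3\sqrt n$, then $\Re z\le3$ and $s_{\min}(zI-N)\le3$. We may therefore assume $\delta\le2$, and it suffices to exclude eigenvalues of $\widetilde N$ from
$$D=\{z:\ 1+\delta\le\Re z\le3,\ s_{\min}(zI-N)\le3\}.$$

Condition on $X$, which fixes $N$ and $D$. Let $\eta=\varepsilon^2/7$, and let $D_0$ be a maximal $\eta$-separated subset of $D$. Since $\|e^{tN}\|\le1$, Plancherel's theorem gives
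$$\int_{\mathbb R}\|((s+\mathrm iy)I-N)^{-1}\|_F^2\,dy\le\pi n/s,\qquad s>0.$$
Hence the set $\{1/2\le\Re z\le4,\ s_{\min}(zI-N)\le4\}$ has area at most $16\pi n\log8$. It contains the disjoint open disks of radius $\eta/2$ centered on $D_0$, so $|D_0|=O(n/\eta^2)$.

By Lemmas III.2 and III.3, $V^\top GV$ can be coupled with a standard Gaussian matrix at distance at most $6\sqrt q$. (For $q=0$ this is trivial.) On $D$ we have $s_{\min}(zI-N)\ge\Re z\ge1+\delta$. Lemma III.4 and a union bound show that, with overwhelming conditional probability, every $z\in D_0$ satisfies
$$s_{\min}(zI-\widetilde N)\ge\frac{\delta^2}3-\eta-6\sqrt{q/n}\ge\frac{\varepsilon^2}3-\eta>\eta.$$
Every point of $D$ is within $\eta$ of $D_0$, so $\widetilde N$ has no eigenvalue in $D$. ∎

At $g=0$ there is no exceptional event, and Theorem III.5 is [3, Thm. III.2]. For the standard reservoir $A=-I$, it gives any rate $0<\lambda<1-g$ for a fixed signal with any number of channels, provided that $q/n$ is below a constant depending on $g$ and $\lambda$.

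Condition (5) cannot give this when $g>1/\sqrt2$. By the semicircle law, a positive fraction of the eigenvalues of $J_0+J_0^\top$ are then positive. Thus (5) fails for *every* subspace $\mathcal S$ with $q/n$ below that fraction.

## IV. Dominant Single-Input Reservoirs

We now take $W=gG/\sqrt n$ with $0<g<1$, and a deterministic $W_{\rm in}$ of rank one, with image spanned by $b$. In this case we can drop the restriction on $q/n$ and allow the signal to depend on $W$. The idea is that, in a suitable basis, the part of $W$ near the boundary between $\mathcal S$ and $\mathcal S^\perp$ behaves like an operator whose norm equals its spectral radius.

Fix $\varepsilon>0$ with $g+\varepsilon<1$, and set $\rho_j=g+j\varepsilon/3$ for $j=1,2,3$. Constants in this section may depend on $g$ and $\varepsilon$. Apply Lemma III.4 on a finite net of $\{\rho_1\le|\zeta|\le4\}$, and use $\|W\|\le3$ for larger $\zeta$. This gives a constant $K\ge1$ such that, with overwhelming probability,
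$$\|(\zeta I-W)^{-1}\|\le K\qquad\text{for all }|\zeta|\ge\rho_1.\tag{11}$$
In that case $J_0$ is Hurwitz, and Cauchy's formula gives
$$\|W^p\|\le K\rho_1^p,\qquad p\ge0.\tag{12}$$

The pair $(W,b)$ is almost surely controllable, and each $\mathcal E_\omega$ in (7) is either $0$ or $\mathbb Cb$. By partial fractions, every admissible input then either has $q=n$, so that there are no transverse eigenvalues, or satisfies
$$\mathcal S=\varphi(W)^{-1}\operatorname{span}\{b,Wb,\dots,W^{q-1}b\},\qquad\varphi(\zeta)=\prod_{\mathcal E_\omega\ne0}\Big(1-\frac{\zeta}{1+\mathrm i\omega}\Big).\tag{13}$$
Here $\varphi$ is a real polynomial of degree $q<n$ with no zeros in the open unit disk.

### A. Hessenberg Form of the Reservoir

Let $\mathcal P_n$ be the set of real polynomials $\varphi$ of degree less than $n$, with $\varphi(0)=1$ and no zeros in $|\zeta|\le\rho_3$. For $\varphi\in\mathcal P_n$, apply the Gram–Schmidt process to $v,Wv,\dots,W^{n-1}v$, where $v=\varphi(W)^{-1}b$. Call the result $x_1,\dots,x_n$ the *basis of $\varphi$*. The matrix $H$ of $W$ in this basis is upper Hessenberg: $H_{ij}=0$ for $i>j+1$, and $H_{j+1,j}>0$. Define
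$$h=-\frac{\varphi'}{n\varphi},$$
and note that $|h|\le3/\varepsilon$ on $|\zeta|\le\rho_2$.

**Lemma IV.1 (Entrywise identities).** *For every $\delta>0$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $\varphi\in\mathcal P_n$, outside an event of probability at most $e^{-cn}$, (11) implies*
$$|H_{ij}+g^2h(H)_{ji}|\le\delta,\qquad\deg\varphi<i\le j\le n,\tag{14}$$
$$\Big|H_{j+1,j}\big(H_{j+1,j}+g^2h(H)_{j,j+1}\big)-g^2\,\frac{n-j}n\Big|\le\delta,\qquad\deg\varphi<j<n.\tag{15}$$

*Proof.* Let $k=\deg\varphi$ and $X=[v\ \ Wv\ \cdots\ W^{k-1}v]$. Since $\varphi(W)v=b$, the matrix $X$ solves (8) with $J=W$, with $Z$ the companion matrix of $\varphi$, and with $F$ a deterministic multiple of $be_k^\top$. The vectors $x_1,\dots,x_{k+1}$ and the first $k$ columns of $H$ are functions of $X$. By Lemma III.2, the conditional law of $WV$ given $X$ is Gaussian, reweighted by $|\det\varphi(W)|=|\det\varphi(H)|$. For $k=0$ this holds without conditioning.

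First ignore the weight, and reveal $Wx_{k+1},Wx_{k+2},\dots$ in turn, as in the usual Hessenberg reduction of a Gaussian matrix [11]. Each $x_j$ is determined by what has been revealed and is orthogonal to the earlier basis vectors. Thus $Wx_j$ is a fresh $N(0,g^2I/n)$ vector. For $j>k$, the entries $H_{ij}$ with $i\le j$ are therefore $N(0,g^2/n)$, the entry $H_{j+1,j}$ is $g/\sqrt n$ times a chi variable with $n-j$ degrees of freedom, and all of these are independent. Restoring the weight, their conditional density is proportional to
$$|\det\varphi(H)|\;e^{-n\|H\|_F^2/(2g^2)}\prod_{k<j<n}H_{j+1,j}^{\,n-j-1}.$$

Condition further on all entries but one. Put $t=H_{ij}$ in case (14) and $t=\log H_{j+1,j}$ in case (15), and write the density of $t$ as $e^{-n\Psi(t)}$. We have
$$\frac{\partial}{\partial H_{ij}}\log|\det\varphi(H)|=-n\,h(H)_{ji},\qquad h(H)=\frac1n\sum_{l=1}^k(z_lI-H)^{-1},$$
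where the $z_l$ are the zeros of $\varphi$. Hence $g^2\Psi'(t)$ is exactly the expression inside the absolute value in (14) or (15).

Suppose that $H$ satisfies (11) at the value $t$. Then $\|H\|\le K$, and the resolvent bound persists with constant $2K$ on $[t-\tau_0,t+\tau_0]$, for some $\tau_0>0$ depending only on $K$. Thus $|\Psi''|\le C$ on this interval. Let $\tau=\min\{\tau_0,\delta/C\}$, and let $B_\pm$ be the set of $t$ at which (11) holds and $\pm\Psi'(t)>\delta$. On $B_\pm$ we have $\Psi(t\mp\tau)\le\Psi(t)-\delta\tau/2$, so
$$\int_{B_\pm}e^{-n\Psi(t)}dt\le e^{-n\delta\tau/2}\int_{B_\pm}e^{-n\Psi(t\mp\tau)}dt\le e^{-n\delta\tau/2}.$$
Since $g<1$, a union bound over the entries completes the proof. ∎

### B. Reduction to Finitely Many Signals

Lemma IV.1 concerns a single polynomial, and only the indices beyond its degree. We need all polynomials, and indices on both sides of $q$. The next lemma addresses both points by a classical rational interpolation argument [12].

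**Lemma IV.2 (Approximation with lower degree).** *There are constants $C,q_0$ and sets $\mathcal N_n\subset\mathcal P_n$, with $1\in\mathcal N_n$ and $|\mathcal N_n|\le e^{C\log^2n}$, with the following property. If $\varphi\in\mathcal P_n$ has degree $q\ge q_0$ and no zeros in the open unit disk, then some $\tilde\varphi\in\mathcal N_n$ satisfies*
$$\deg\tilde\varphi\le q-\sqrt q,\qquad C^{-1}\le|\tilde\varphi/\varphi|\le C\ \text{ on }|\zeta|\le\rho_2.$$

*Proof.* We first lower the degree. Write $\varphi(\zeta)=\prod_{l\le q}(1-a_l\zeta)$ with $|a_l|\le1$, and fix $\rho_4\in(\rho_3,1)$. Order the $a_l$ so that the first $k$ of them are closed under conjugation, where $\sqrt q\le q-k\le\sqrt q+2$. Put
$$\Pi(\zeta)=\prod_{l\le k}(\zeta-\rho_4^2\bar a_l),\qquad\beta=\Pi/\varphi.$$
Divide with remainder, $\varphi=\Pi Q+\varphi_1$, so that $\varphi_1$ is real and $\deg\varphi_1<k$. The zeros of $\Pi$ lie inside the circle $|w|=\rho_4$, so Cauchy's formula gives, for $|\zeta|\le\rho_3$,
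$$1-\frac{\varphi_1(\zeta)}{\varphi(\zeta)}=\beta(\zeta)Q(\zeta)=\frac1{2\pi\mathrm i}\oint_{|w|=\rho_4}\frac{\beta(\zeta)}{\beta(w)}\,\frac{dw}{w-\zeta}.$$

Each factor $(\zeta-\rho_4^2\bar a_l)/(1-a_l\zeta)$ is $\rho_4$ times a Blaschke factor in the variable $\zeta/\rho_4$, with zero $\rho_4\bar a_l$. Its modulus equals $\rho_4$ on $|\zeta|=\rho_4$. On $|\zeta|\le\rho_3$ it is at most $\rho_4\theta$, where $\theta=(\rho_3/\rho_4+\rho_4)/(1+\rho_3)<1$. Therefore
$$\Big|1-\frac{\varphi_1}{\varphi}\Big|\le\frac{\rho_4}{\rho_4-\rho_3}\,\theta^k\Big(\frac2{1-\rho_4}\Big)^{q-k}\le\frac12$$
on $|\zeta|\le\rho_3$, once $q_0$ is large. Thus $\varphi_1/\varphi_1(0)$ belongs to $\mathcal P_n$, and its ratio to $\varphi$ has modulus in $[1/3,3]$ on that disk.

Next we discretize $\mathcal P_n$. The logarithm of any of its elements has an expansion $\sum_{l\ge1}c_l(\zeta/\rho_3)^l$ with real $c_l$ and $|c_l|<n$. Classify the elements by their degree and by the integers $\lfloor c_l\rfloor$ for $l\le l_0=\lceil\log n/\log(\rho_3/\rho_2)\rceil$. There are at most $n(2n)^{l_0}$ classes. Within a class, the logarithms differ by at most $3/(1-\rho_2/\rho_3)$ on $|\zeta|\le\rho_2$. Let $\mathcal N_n$ contain one element of each class, and let $\tilde\varphi$ be the one in the class of $\varphi_1/\varphi_1(0)$. ∎

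### C. Dominance for Every Training Signal

**Theorem IV.3 (Dominance up to the edge of stability).** *Let $0<g<1$, $W=gG/\sqrt n$, $\operatorname{rank}W_{\rm in}=1$ and $0<\varepsilon<1-g$. The following holds with overwhelming probability, with constants depending only on $g$ and $\varepsilon$. The matrix $J_0$ is Hurwitz, and for every admissible input, $J_T$ has $q=\operatorname{rank}C_{rr}$ imaginary eigenvalues, while its other $n-q$ eigenvalues satisfy*
$$|\mu+1|<g+\varepsilon.$$
*In particular, every admissible input makes the reservoir strictly $q$-dominant with rate $1-g-\varepsilon$.*

*Proof.* Call a pair $(W,b)$ *$\delta$-regular* if it is controllable, satisfies (11), and satisfies (14) and (15) for every polynomial in $\mathcal N_n$. By Lemma IV.1 and the bound on $|\mathcal N_n|$, this holds with overwhelming probability for each fixed $\delta$, uniformly in $b$. It therefore suffices to prove a deterministic statement: for some $\delta>0$ and all large $n$, every $\delta$-regular pair satisfies the conclusion.

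Suppose not. Then there is a sequence of $\delta$-regular pairs, with $n\to\infty$ and $\delta\to0$, each of which has an input producing a transverse eigenvalue $z-1$ with $|z|\ge\rho_3$. We suppress the sequence index. By (4), there is a unit vector $x\in\mathbb C^n$ such that
$$x\perp\mathcal S,\qquad(zI-W)x\in\mathcal S,\qquad z=x^*Wx,\tag{16}$$
where $\mathcal S$ is given by (13).

*Step 1: choice of basis.* Pass to a subsequence on which $q$ is constant or tends to infinity. In the first case put $\tilde\varphi=1$. In the second, take $\tilde\varphi$ from Lemma IV.2. In both cases, $f=\tilde\varphi/\varphi$ and $1/f$ are analytic on $|\zeta|\le\rho_2$ and bounded there, uniformly along the sequence.

Work in the basis of $\tilde\varphi$, with its associated $H$ and $h$. Let $P_j$ project onto the first $j$ coordinates, with $P_j=0$ for $j\le0$ and $P_j=I$ for $j\ge n$. Then (13) reads $\mathcal S=f(H)\operatorname{Im}P_q$.

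*Step 2: $x$ is concentrated near the index $q$.* Since $H$ is Hessenberg, $(I-P_{j+l})H^pP_j=0$ for $p\le l$. Let $\phi$ be analytic and bounded by $1$ on $|\zeta|\le\rho_2$. Cauchy's estimates and (12) give
$$\|\phi(H)\|\le C,\qquad\|(I-P_{j+l})\phi(H)P_j\|\le C(\rho_1/\rho_2)^l.\tag{17}$$

By (16), $|z|\le K$, and $y=f(H)^{-1}(zI-H)x$ is a bounded vector in $\operatorname{Im}P_q$. Also $x^*f(H)P_q=0$. Consequently
$$x=(zI-H)^{-1}f(H)P_q\,y,\qquad x^*P_{q-l}=x^*f(H)(I-P_q)f(H)^{-1}P_{q-l}.$$
Apply (17) to $f(\zeta)/(z-\zeta)$ in the first identity and to $1/f$ in the second. We obtain
$$\|(I-P_{q+l})x\|+\|P_{q-l}x\|\le C'(\rho_1/\rho_2)^l,\qquad l\ge0,\tag{18}$$
with $C'$ constant along the sequence.

*Step 3: the limit operator.* Subtract $q$ from all indices, and extend vectors and matrices by zero to $\ell^2(\mathbb Z)$. Pass to a further subsequence on which:

- the index sets $\{1-q,\dots,n-q\}$ converge to an interval $\mathcal I\subseteq\mathbb Z$;
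- the ratio $(n-q)/n$ converges to some $\kappa\in[0,1]$;
- $H$ converges entrywise to a bounded real Hessenberg operator $L$ on $\ell^2(\mathcal I)$;
- the Taylor coefficients of $h$ converge to those of a power series $h_\infty$;
- $x$ converges in norm to a unit vector $x_\infty$, which is possible by (18).

An entry $(H^p)_{ij}$ involves only entries of $H$ with indices in $[i-p,j+p]$. Hence $H^p\to L^p$ entrywise, and (12) gives
$$\|L^p\|\le K\rho_1^p.\tag{19}$$
The $p$th Taylor coefficient of $h$ has modulus at most $(3/\varepsilon)\rho_2^{-p}$. So the series $h_\infty(L)$ converges in norm, and $h(H)\to h_\infty(L)$ entrywise by dominated convergence.

Every fixed $i\in\mathcal I$ eventually satisfies $i+q>\deg\tilde\varphi$, because either $\tilde\varphi=1$ or $q-\deg\tilde\varphi\to\infty$. We may therefore pass to the limit in (14) and (15) at all indices of $\mathcal I$. In terms of the operator
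$$U=L^\top+g^2h_\infty(L),$$
the limit of (14) says that $U$ is strictly upper triangular. The limit of (15) says that
$$U_{j,j+1}L_{j+1,j}=g^2\kappa\qquad\text{whenever }j,j+1\in\mathcal I.\tag{20}$$

*Step 4: the commutator.* Since $h_\infty(L)$ commutes with $L$,
$$L^\top L-LL^\top=UL-LU.$$
The right side is upper triangular, because $U$ is strictly upper triangular and $L$ is Hessenberg. The left side is symmetric. Both sides are therefore diagonal, with $j$th entry
$$U_{j,j+1}L_{j+1,j}-U_{j-1,j}L_{j,j-1},$$
where a term with an index outside $\mathcal I$ is absent. By (20), this entry can be negative only at a largest element of $\mathcal I$. If such an element exists, then $n-q$ is bounded and $\kappa=0$. In all cases,
$$L^\top L\succeq LL^\top.$$

An operator with this property is called hyponormal, and its norm equals its spectral radius [13]. Explicitly, for $p\ge1$,
$$\|L^px_\infty\|^2=\langle L^{p-1}x_\infty,L^\top L^px_\infty\rangle\le\|L^{p-1}x_\infty\|\,\|L^{p+1}x_\infty\|.$$
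It follows that $\|Lx_\infty\|^p\le\|L^px_\infty\|$ for all $p$, and (19) gives $\|Lx_\infty\|\le\rho_1$. On the other hand, (16) gives
$$\rho_3\le|z|=|x^*Hx|\longrightarrow|x_\infty^*Lx_\infty|\le\rho_1,$$
a contradiction. ∎

The closest precursor of Theorem IV.3 is the work of Susman, Mastrogiuseppe, Brenner and Barak [14]. For one sinusoid, they found by large-$n$ ensemble averaging that the minimum-norm readout creates no outliers besides the learned pair. Hakim and Karma [15] studied the slow modes produced by periodic signals with finitely many harmonics. Theorem IV.3 gives an exponential probability bound, allows any $q$ up to $n$, needs no separation between the frequencies, and covers signals chosen after the weights are known. The choice of readout matters: Saqib and Padoan [6] observed that other readouts that fit the same data exactly can place the transverse eigenvalues anywhere.

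## V. Loss of Dominance in Multi-Input Reservoirs

With two channels, a signal can select a direction at each of its frequencies. This freedom is enough to leave almost any prescribed vector as the only unexcited direction.

**Theorem V.1 (Necessity of contractivity).** *Let $J_0$ be Hurwitz with simple eigenvalues, let $(J_0,W_{\rm in})$ be controllable, and let $\operatorname{rank}W_{\rm in}\ge2$. For almost every unit vector $x\in\mathbb R^n$, there is a trigonometric polynomial input with $\mathcal S=x^\perp$, whose only transverse eigenvalue is $x^\top J_0x$. Consequently*
$$\lambda_*=-\lambda_{\max}\big[(J_0+J_0^\top)/2\big].\tag{21}$$

*Proof.* For $y\in\mathbb C^n$, consider the row of polynomials
$$N_y(s)=y^\top\operatorname{adj}(sI-J_0)\,W_{\rm in}=s^{n-1}y^\top W_{\rm in}+\text{lower-order terms}.$$
If $s$ is not an eigenvalue of $J_0$, the subspace $\{y:N_y(s)=0\}$ has codimension at least $2$. If $s$ is an eigenvalue, the adjugate is the outer product of a right and a left eigenvector, and controllability makes the codimension $1$. The algebraic set $\{(s,y):N_y(s)=0\}$ thus has dimension at most $n-1$, and its projection lies in a proper algebraic subset of $\mathbb C^n$. Hence, for almost every real unit vector $x$, the row $N_x$ has degree $n-1$ and vanishes nowhere in $\mathbb C$. Fix such an $x$.

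Let $k_0\ge1$. Consider the vectors
$$v=(\mathrm ikI-J_0)^{-1}W_{\rm in}\,a,$$
where $k\ge k_0$ is an integer and $a\in\mathbb C^d$ satisfies $N_x(\mathrm ik)a=0$. Their real and imaginary parts lie in $x^\perp$, and we claim that they span it.

Let a real vector $y$ be orthogonal to all of them. Then $N_y(\mathrm ik)$ is a multiple of $N_x(\mathrm ik)$ for infinitely many $k$, so $N_y=\gamma N_x$ for a rational function $\gamma$. This function has no poles, since $N_x$ never vanishes. It is bounded at infinity, since $\deg N_x=n-1$. So $\gamma$ is constant and $N_{y-\gamma x}=0$. Controllability gives $y=\gamma x$, which proves the claim.

Since $k_0$ was arbitrary, we can successively choose finitely many such vectors $v_l$, with strictly increasing frequencies $k_l$ and directions $a_l$, whose real and imaginary parts span $x^\perp$. The input $u(t)=\sum_l\Re(a_le^{\mathrm ik_lt})$ is admissible, and
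$$C_{rr}=\tfrac12\sum_l\big(\Re v_l\,\Re v_l^\top+\Im v_l\,\Im v_l^\top\big).$$
Thus $\mathcal S=x^\perp$ and $J_\perp=x^\top J_0x$. These vectors $x$ are dense in the sphere, which proves "$\le$" in (21). The opposite inequality follows from (4). ∎

**Corollary V.2 (Sharp thresholds).** *Let $W=gG/\sqrt n$ with $0<g<1$, and let $W_{\rm in}$ be deterministic. As $n\to\infty$, in probability,*
$$\lambda_*\longrightarrow\begin{cases}1-g,&\operatorname{rank}W_{\rm in}=1,\\[2pt]1-\sqrt2\,g,&\operatorname{rank}W_{\rm in}\ge2.\end{cases}$$

*Proof.* In the first case, Theorem IV.3 gives the lower bound. The upper bound follows from the circular law, since $u=0$ gives $J_\perp=J_0$. In the second case, the hypotheses of Theorem V.1 hold with probability tending to one, and the largest eigenvalue of $(W+W^\top)/2$ converges to $\sqrt2g$. ∎

## VI. Discussion

We have determined when a Gaussian reservoir needs the contractivity assumed in [3] in order to be dominant for all training signals. With one channel it never does. The guarantee holds at every gain $g<1$, and the transverse modes asymptotically retain the full decay rate of the untrained network. Neither the range of gains nor the rate can be improved, apart from the critical case $g=1$. With several channels and $1/\sqrt2<g<1$, some periodic signal makes the trained reservoir exponentially unstable.

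The destabilizing signal of Theorem V.1 depends on the weights. By Theorem III.5, a multichannel signal fixed in advance is safe at every $g<1$ when $q/n$ is small enough. We have not settled whether this remains true for all $q$.

As in [3], the pseudoinverse in (3) is taken after the infinite-data limit. This is the readout obtained from ridge regression by letting $T\to\infty$ first and the penalty tend to zero afterwards. Unregularized readouts on finite horizons can have a different limit, selected by the initial transient [6]. Finite horizons, non-Gaussian weights and nonlinear activations are not covered by our proofs.
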